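# What local approximate EM estimates in large dynamic networks with degree heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-effects block models split replicated dynamic networks into a shared part and subject-specific shifts. Li, von Sachs and Pircalabelu (2026) fit such a model by a local approximate EM algorithm, whose approximations become exact, step by step, as the network grows and the bandwidth shrinks. We ask what the algorithm itself estimates. We prove that its iterates follow an explicit nonlinear reaction–diffusion equation, and that it has no fixed point near the truth unless the truth is a stationary solution of that equation. The degree parameters are recovered, but the shared level of connectivity and the between-subject variance have errors of order one. In explicit regimes the shared dynamics are erased, or the errors grow without bound. A centring step removes the problem and attains the nonparametric rate, up to a subpolynomial factor, in logarithmically many iterations.

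**Keywords:** Replicated time-varying networks; Mixed-effects model; Local EM; Laplace approximation; Scaling limit; Parameter expansion.

## 1 Introduction

When several subjects watch the same movie, their brain networks may become denser together or differ from one another. Separating these two kinds of variation is a main purpose of models for replicated dynamic networks. Extending Zhang et al. (2020), Li, von Sachs and Pircalabelu (2026), hereafter LSP, combine a time-varying degree-corrected block model with a random intercept for each subject. For a fixed number of nodes, they prove consistency and asymptotic normality of a local likelihood estimator. For computation they propose a local approximate EM (LA-EM) algorithm.

LA-EM differs from an exact EM algorithm for the local likelihood in two ways. It replaces each posterior by its Laplace approximation. It also computes the posterior at a neighbouring time from the estimate at that time, so that one E-step serves all target times. With $N$ node pairs and bandwidth $h$, these changes are of order $1/N$ and $h^2$ per iteration. However, a large network determines the sum of the shared level and the subject's shift almost exactly. EM therefore corrects a wrong split between the two by only $O(1/N)$ per iteration. The approximation errors are as large as the correction, and it is unclear what the algorithm estimates.

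Earlier work treats the ingredients separately. Estimators that maximize a Laplace-approximated or penalized likelihood improve as clusters grow (Vonesh, 1996; Joe, 2008; Ogden, 2021; Ning et al., 2024). Steele (1996) and Karl et al. (2014) use higher-order Laplace corrections to improve the E-step. Huang et al. (2013) use a common E-step in mixture regression and prove an asymptotic ascent property. Smoothed EM algorithms (Silverman et al., 1990) have been related to penalized likelihood by Nychka (1990) and Fan et al. (2011). Slow convergence with uncentred random effects, and its remedies, are also well known (Gelfand et al., 1995; Liu et al., 1998). To our knowledge, no earlier result determines the error that these effects produce together, or shows that it survives as the clusters grow.

In this paper we determine that error for networks of growing size.

- On the scale of $(h^2+1/N)^{-1}$ iterations, the estimated level solves a reaction–diffusion equation (Theorem 1).
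- A smooth shift of the truth can be a limit of fixed points only if it is stationary for this equation (Theorem 2). The truth itself is stationary only in exceptional cases.
- Centring the predicted random effects in every iteration restores consistency, with geometric convergence (Theorem 3).

These results do not contradict the theorems of LSP, which concern the exact maximizer.

Section 2 recalls the model and the algorithm. Section 3 states the theorems, Section 4 treats three explicit regimes, and Section 5 discusses their scope. All proofs are in the Supplementary Material below.

**Notations.** Vectors in $\mathbb R^N$, $N=n(n-1)/2$, are indexed by node pairs $e=ij$, and $\langle \boldsymbol x\rangle=N^{-1}\sum_e x_e$. Products and functions act entrywise, and scalars are identified with constant vectors. We write $p(x)=e^x/(1+e^x)$ and $\Phi$ for the standard normal law. The positive constants $c,C$ may change from line to line.

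## 2 The model and the local approximate EM algorithm

There are $M$ subjects, $n$ nodes with known communities $c_i\in\{1,\dots,G\}$, and times $u^t=t/T$, $t=1,\dots,T$. Let $V\subset\mathbb R^N$ consist of the vectors $(\theta_i+\theta_j+Z_{c_ic_j})_{i<j}$, where $\boldsymbol Z$ is symmetric and $\boldsymbol\theta$ sums to zero in each community. The shared structure is a curve $\boldsymbol\Theta(u)\in V$. The random effects $\omega_{mt}\sim\mathcal N(0,\sigma^2(u^t))$ are independent over $m$ and $t$. Given these, the edges are independent, with

$$A_{mt,e}\sim\mathrm{Bernoulli}\big(p(\Theta_e(u^t)+\omega_{mt})\big).\tag{1}$$

As in the numerical work of LSP, $K$ is the Epanechnikov kernel, whose variance is $1/5$. Put

$$b=Th,\qquad \pi_t=\sum_{s=1}^TK\Big(\frac{s-t}b\Big),\qquad W_{ts}=\frac1{\pi_t}K\Big(\frac{s-t}b\Big),\qquad \hat{\mathbb E}_tY=\frac1M\sum_{m,s}W_{ts}Y_{ms}.$$

One iteration maps $(\hat{\boldsymbol\Theta}_t,\hat\sigma_t^2)_{t\le T}$ to $(\boldsymbol\Theta^+_t,\sigma_t^{2,+})_{t\le T}$ as follows; see equations (5)–(12) of LSP.

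**LA-E step.** The posterior mode $\hat\omega_{ms}$ and curvature $\hat v_{ms}$ are given by

$$\big\langle \boldsymbol A_{ms}-p(\hat{\boldsymbol\Theta}_s+\hat\omega_{ms})\big\rangle=\frac{\hat\omega_{ms}}{N\hat\sigma_s^2},\qquad \hat v_{ms}=N\big\langle p'(\hat{\boldsymbol\Theta}_s+\hat\omega_{ms})\big\rangle+\hat\sigma_s^{-2}.\tag{2}$$

**LA-M step.** Let $\bar p_v(y)=\int p(y+v^{-1/2}x)\,\Phi(dx)$. The maximizer of the approximate local Q-function is determined by $\boldsymbol\Theta_t^+\in V$ and

$$\hat{\mathbb E}_t\big[\boldsymbol A-\bar p_{\hat v}(\boldsymbol\Theta_t^++\hat\omega)\big]\perp V,\qquad \sigma_t^{2,+}=\hat{\mathbb E}_t\big[\hat\omega^2+\hat v^{-1}\big].\tag{3}$$

LSP approach this maximizer by one Newton step in $\boldsymbol\theta$ and one in $\boldsymbol Z$. Both steps vanish exactly when the first relation in (3) holds, so the two versions have the same fixed points. Statements about iterates refer to (2)–(3).

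## 3 Estimation in large networks

### 3.1 The limit of local approximate EM

For $\omega\sim\mathcal N(0,\sigma^2(u))$ and $k=1,2$, define

$$\boldsymbol p_k(u)=\mathbb E\,p^{(k)}(\boldsymbol\Theta(u)+\omega),\qquad w_n=\langle\boldsymbol p_1\rangle,\qquad \kappa_n(u)=\mathbb E\,\frac{\langle p''(\boldsymbol\Theta(u)+\omega)\rangle}{\langle p'(\boldsymbol\Theta(u)+\omega)\rangle}.$$

We split the shared curve into a scalar *level* and a vector *shape*,

$$\ell_n(u)=\int_0^u\frac{\langle\boldsymbol p_1\boldsymbol\Theta'\rangle}{w_n},\qquad \boldsymbol\Psi=\boldsymbol\Theta-\ell_n,$$

so that $\langle\boldsymbol p_1\boldsymbol\Psi'\rangle=0$. Finally, let

$$H_n(u,g)=\frac{2w_n'g-\langle\boldsymbol p_1\boldsymbol\Psi''\rangle-\langle\boldsymbol p_2(\boldsymbol\Psi'+g)^2\rangle}{w_n},\qquad \delta^2=\frac{h^2}{10}+\frac1N.$$

**Assumption 1.**

(i) $G$ is fixed and every community has at least $cn$ nodes.

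(ii) The entries of $\boldsymbol\Theta$ and their first three derivatives are bounded uniformly in $n$. The function $\sigma^2$ is fixed, positive and smooth on $[0,1]$.

(iii) As $n\to\infty$, we have $h\to0$, $Th\to\infty$, $MTh\ge\delta^{-3}$, $nMT\le\delta^{-C}$, and $h^2/(10\delta^2)\to\alpha\in[0,1]$.

(iv) The functions $\ell_n,w_n,\kappa_n$ and the three coefficients of the quadratic $H_n(u,\cdot)$ converge uniformly to smooth limits, which define $\ell,w,\kappa,H$.

Part (iii) allows fixed or growing $M$. Provided $Th\to\infty$, it covers the bandwidth $h\asymp(MT)^{-1/5}$ of LSP with $n$ any positive power of $MT$. The cases $\alpha=0$ and $\alpha=1$ mean $nh\to0$ and $nh\to\infty$. For the application in LSP, with $n=360$ and $h=0.03$, the ratio $h^2/(10\delta^2)$ is about $0.85$. Part (iv) holds, for example, if the nodes fall into finitely many types with fixed smooth curves and converging proportions.

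The limit equation for the estimated level $\mu(u,\tau)$ is

$$\partial_\tau\mu=\alpha\,\partial_u^2\mu+F(u,\mu,\partial_u\mu),\qquad \alpha\,\partial_u\mu=0\ \text{ at }u\in\{0,1\},\tag{4}$$

where

$$F(u,x,g)=\alpha H(u,g)-\frac{1-\alpha}{w(u)}\left[\frac{\kappa(u)}2+\frac{x-\ell(u)}{\sigma^2(u)+(x-\ell(u))^2}\right].$$

For smooth initial data satisfying the boundary condition, (4) has a unique solution in $C^{2,1}([0,1]\times[0,\tau_1])$ for every $\tau_1$. When $\alpha=0$, it is an ordinary differential equation for each $u$. When $\alpha>0$, the maximum principle bounds $\mu$ because $F(u,x,0)$ is bounded, and the classical theory for quadratic growth in the gradient applies (Ladyženskaja et al., 1968, Chapter V, §7). A solution is *stationary* if it does not depend on $\tau$.

**Theorem 1** (Limit of the iterates)**.** *Suppose that Assumption 1 holds. Let $\varepsilon_0$ be a smooth function such that $\mu_0=\ell+\varepsilon_0$ satisfies the boundary condition in (4), and let $\mu$ solve (4) from $\mu_0$. Start LA-EM at $\boldsymbol\Theta_t^{(0)}=\boldsymbol\Theta(u^t)+\varepsilon_0(u^t)$, with variances bounded away from zero. Put $\varepsilon(u,\tau)=\mu(u,\tau)-\ell(u)$. Then, for every $\tau_1<\infty$, uniformly in $t\le T$ and $1\le r\le\tau_1\delta^{-2}$,*

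$$\big\|\boldsymbol\Theta_t^{(r)}-\boldsymbol\Theta(u^t)-\varepsilon(u^t,r\delta^2)\big\|_\infty\xrightarrow{p}0,\qquad \sigma_t^{2,(r)}-\sigma^2(u^t)-\varepsilon^2(u^t,r\delta^2)\xrightarrow{p}0.$$

Thus every $\theta_i$ is estimated consistently, every $Z_{gl}$ has error $\varepsilon$, and $\varepsilon^2$ is added to the between-subject variance. The terms of (4) multiplied by $\alpha$ come from the common E-step. The term $\kappa/2$ comes from the Laplace approximation. The last term of $F$ is the correction that exact EM would make. It is bounded in $x$, because a wrong level inflates the variance estimate, which weakens the correction. Stopping after $o(\delta^{-2})$ iterations returns the initial level, whatever its error.

The next result does not depend on a starting value.

**Theorem 2** (Fixed points)**.** *Suppose that Assumption 1 holds. Let $\varepsilon_*\in C^2[0,1]$ be such that $\ell+\varepsilon_*$ is not a stationary solution of (4). For every $B>0$ there is $\eta>0$ such that, with probability tending to one, LA-EM has no fixed point with*

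$$\max_t\big\|\hat{\boldsymbol\Theta}_t-\boldsymbol\Theta(u^t)-\varepsilon_*(u^t)\big\|_\infty\le\eta,\qquad\min_t\hat\sigma_t^2\ge1/B.$$

*In particular, a uniformly consistent sequence of fixed points can exist only if*

$$\alpha\{\ell''+H(u,\ell')\}=(1-\alpha)\frac{\kappa}{2w}\ \text{ on }[0,1],\qquad \alpha\ell'(0)=\alpha\ell'(1)=0.\tag{5}$$

**Remark 1.** An implementation might replace $\bar p_{\hat v}$ by $p$ in (3). The proofs then give both theorems with $\kappa$ replaced by zero. The diffusion remains.

### 3.2 Centred local approximate EM

After each LA-M step, compute $\bar\omega_t=\hat{\mathbb E}_t\hat\omega$ and replace the output by

$$\big(\boldsymbol\Theta_t^++\bar\omega_t,\ \ \sigma_t^{2,+}-\bar\omega_t^2\big).\tag{6}$$

This adds $\bar\omega_t$ to every entry of $\boldsymbol Z$. It is a local version of the parameter expansion of Liu et al. (1998). For exact EM, that device changes the speed of convergence. Here it also changes what is estimated. Let $L=\exp\{(\log\delta^{-1})^{2/3}\}$, which is smaller than every positive power of $\delta^{-1}$.

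**Theorem 3** (Consistency after centring)**.** *Suppose that Assumption 1 holds, and fix $B>0$. There are $\eta>0$ and $\gamma_1<1$ such that the following holds with probability tending to one. Take any start satisfying $\min_t\sigma_t^{2,(0)}\ge1/B$ and $\max_t\|\boldsymbol\Theta_t^{(0)}-\boldsymbol\Theta(u^t)-\varepsilon_0(u^t)\|_\infty\le\eta$, for some function with $|\varepsilon_0|+|\varepsilon_0'|\le B$. Then the centred iterates satisfy*

$$\big\|\boldsymbol\Theta_t^{(r)}-\boldsymbol\Theta(u^t)\big\|_\infty+\big|\sigma_t^{2,(r)}-\sigma^2(u^t)\big|\le C\gamma_1^r+CL^2\big\{h^2+n^{-2}+(MTh)^{-1/2}\big\}$$

*for all $r\ge1$ and all $u^t\in[\sqrt h,1-\sqrt h]$. At the remaining times, the bound holds with $Ch$ added.*

For $h\asymp(MT)^{-1/5}$ and $n\ge(MT)^{1/5}$, the interior error is $(MT)^{-2/5+o(1)}$ after $O(\log MT)$ iterations, simultaneously for all nodes.

## 4 Three explicit regimes

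A smaller bandwidth does not rescue the uncentred algorithm.

**Corollary 1** (Small bandwidths)**.** *Let $\alpha=0$ and $\varepsilon_0=0$. At any $u$ with $\kappa(u)>0$, as $\tau\to\infty$,*

$$\varepsilon\to-\frac{\kappa\sigma^2}{1+\sqrt{1-\kappa^2\sigma^2}},\qquad \sigma^2+\varepsilon^2\to\frac{2\sigma^2}{1+\sqrt{1-\kappa^2\sigma^2}}\qquad\text{if }\kappa\sigma\le1,$$

*whereas $\varepsilon\to-\infty$ if $\kappa\sigma>1$. If all entries of $\boldsymbol\Theta(u)$ are at most $-\beta<0$, then $\kappa(u)\ge\mathbb E\tanh\{(\beta+\omega)/2\}>0$.*

The lower bound tends to one as $\beta\to\infty$. In networks of low density, the critical standard deviation of the random effect is therefore close to one.

**Corollary 2** (Loss of the shared dynamics)**.** *Let $\alpha=1$ and $\boldsymbol\Theta(u)=\boldsymbol\Theta_*+f(u)$ for a scalar function $f$. The stationary solutions of (4) are exactly the constants. They correspond to the estimates*

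$$\hat{\boldsymbol\Theta}(u)=\boldsymbol\Theta_*+x,\qquad\hat\sigma^2(u)=\sigma^2(u)+(f(u)-x)^2,\qquad x\in\mathbb R.$$

At such a solution, a response $f$ common to all subjects is reported entirely as variation between subjects.

**Corollary 3** (Unbounded drift)**.** *Suppose that, for some $c_*>0$,*

$$\alpha H(u,0)-(1-\alpha)\frac{\kappa(u)-1/\sigma(u)}{2w(u)}\le-c_*\qquad\text{on }[0,1].$$

*Then (4) has no stationary solution, and every solution satisfies $\mu(u,\tau)\le\max\mu_0-c_*\tau$. The condition holds in each of the following cases.*

*(a) $\alpha<1$, $\boldsymbol\Theta(u)=\boldsymbol\Theta_*+f(u)$, and $\kappa\sigma>1$ on $[0,1]$.*

*(b) $\alpha=1$, $\sigma$ is constant, and $\boldsymbol\Theta(u)=(1+u)\boldsymbol\Theta_*+\beta u$ with $\beta>\sup_n\|\boldsymbol\Theta_*\|_\infty$, where the entries of $\boldsymbol\Theta_*$ have a nondegenerate limiting distribution.*

In case (b), the network becomes denser while its hubs and communities become more pronounced. This produces unbounded drift however small $\sigma$ is, and also for the variant in Remark 1.

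## 5 Discussion

In large networks, LA-EM recovers the degree trajectories but in general misallocates connectivity between the population and the subjects. In-sample reconstruction cannot reveal this: in Theorem 1, the fitted values $\hat{\boldsymbol\Theta}_t+\hat\omega_{mt}$ remain uniformly consistent, by (S5) below. Step (6) corrects the allocation at negligible cost.

The results concern the displayed updates. We have not examined the software of LSP and make no claim about their numerical results. Theorem 1 covers any fixed multiple of $\delta^{-2}$ iterations, so the long-run limits in Section 4 are taken after $n\to\infty$. Theorem 2 does not classify fixed points whose shape is far from the truth. Vanishing edge density and temporally dependent random effects are not treated.

# Supplementary Material

## S1. Proofs for Section 3

### S1.1 Definitions

Write $\boldsymbol\lambda_{ms}=\boldsymbol\Theta(u^s)+\omega_{ms}$, $\boldsymbol\zeta_{ms}=\boldsymbol A_{ms}-p(\boldsymbol\lambda_{ms})$ and $a_{ms}=\langle p'(\boldsymbol\lambda_{ms})\rangle$. The subscripts $ms$ are often omitted. We use $|p''|,|p'''|\le p'$ and $p'(x+y)\le e^{|y|}p'(x)$. These give

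$$c\le p'(\lambda_e)/a\le C,\qquad a\ge ce^{-|\omega|}.\tag{S1}$$

Let $\|\boldsymbol y\|_*$ be the largest absolute value among the row sums $n^{-1}\sum_{j\ne i}y_{ij}$ and the block sums $n^{-2}\sum_{i<j:\{c_i,c_j\}=\{g,l\}}y_{ij}$. This seminorm is at most $\|\boldsymbol y\|_\infty$ and vanishes exactly on $V^\perp$.

For a sequence $f=(f_t)$, put $D(f)=\max_{|s-t|\le b}|f_s-f_t|$. Functions on $[0,1]$ are identified with their grid values. Let $\partial$ and $\mathcal B$ be the sets of $t$ for which $u^t$ is at distance less than $h$, respectively $\sqrt h$, from $\{0,1\}$. For $t\notin\partial$,

$$\sum_sW_{ts}(u^s-u^t)=0,\qquad\sum_sW_{ts}(u^s-u^t)^2=h^2/5+o(h^2).$$

Taylor's formula gives, at all times,

$$\|W\varphi-\varphi\|_\infty\le2h^2\|\varphi''\|_\infty\qquad\text{if }\varphi'(0)=\varphi'(1)=0.\tag{S2}$$

When $\alpha=0$, we enforce this boundary condition by a change of time. Choose smooth maps $\varpi=\varpi_n:[0,1]\to[0,1]$ with $\varpi'(0)=\varpi'(1)=0$, $|\varpi(u)-u|\le h/\delta$, $|\varpi'|\le C$ and $|\varpi''|\le C\delta/h$. If $\varphi$ is bounded in $C^2$, then $\varphi\circ\varpi=\varphi+o(1)$, and (S2) for $\varphi\circ\varpi$ gives the bound $O(h\delta)=o(\delta^2)$.

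Decompose the error of an input into a level error $\varepsilon_t$ and a shape error $\boldsymbol d_t$:

$$\hat{\boldsymbol\Theta}_t-\boldsymbol\Theta(u^t)=\varepsilon_t+\boldsymbol d_t,\qquad\langle\boldsymbol p_1(u^t)\boldsymbol d_t\rangle=0,\qquad\hat\mu_t=\ell_n(u^t)+\varepsilon_t.$$

Put $|\boldsymbol x|_t^2=\langle\boldsymbol p_1(u^t)\boldsymbol x^2\rangle$ and $\rho_t=|\boldsymbol d_t|_t+c_1\|\boldsymbol d_t\|_\infty$, where the constant $c_1>0$ is chosen below. Further, put

$$\bar\rho_t=\max_{|s-t|\le b}\rho_s,\qquad\rho=\max_t\rho_t,\qquad D=D(\varepsilon),\qquad\Lambda=b\max_t\|\hat{\boldsymbol\Theta}_{t+1}-\hat{\boldsymbol\Theta}_t\|_\infty,$$

$$q=L\delta+D+\rho,\qquad\chi=L(Mb)^{-1/2}\le L\delta^{3/2},\qquad R_t=q^2+\chi+h\,\mathbb 1(t\in\partial).$$

A superscript $+$ denotes the same quantities for the output.

### S1.2 Preliminary lemmas

**Lemma S1.** *There is an event $\mathcal E$, of probability tending to one, on which $|\omega_{ms}|+|\langle\boldsymbol\zeta_{ms}\rangle|/\delta\le C\sqrt{\log\delta^{-1}}$ for all $m,s$, and the following holds. Let $Y$ be a normalized row or block sum of $\boldsymbol\zeta$, or one of*

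$$\omega,\quad\omega^2,\quad p'(\lambda_e),\quad p''(\lambda_e),\quad\frac{p'(\lambda_e)p'(\lambda_{e'})}a,\quad\frac{\langle p''(\boldsymbol\lambda)\rangle}a,\quad\frac{J\langle\boldsymbol\zeta\rangle}a,$$

*where $J\in\{1,\omega,p'(\lambda_e),p''(\lambda_e)\}$. For every $t$ and every, possibly data-dependent, sequence $f_s$ whose absolute value and total variation on $|s-t|\le b$ are at most $S$,*

$$\big|\hat{\mathbb E}_t[(Y-\mathbb EY)f]\big|\le C\chi S,\qquad\big|(\hat{\mathbb E}_{t+1}-\hat{\mathbb E}_t)(Y-\mathbb EY)\big|\le C\chi/b.$$

The next lemma is a block-model version of the sup-norm stability of the $\beta$-model (Chatterjee et al., 2011).

**Lemma S2.** *(a) If $\boldsymbol x\in V$ and $c\le k_e\le C$ for all $e$, then $\|\boldsymbol x\|_\infty\le C'\|\boldsymbol k\boldsymbol x\|_*$.*

*(b) Let $\boldsymbol x^0\in V$, and let $f_e$ be strictly increasing $C^1$ functions with $c\le f_e'\le C$ on $[x_e^0-1,x_e^0+1]$. If $\|\boldsymbol y-f(\boldsymbol x^0)\|_*\le1/C'$, there is a unique $\boldsymbol x\in V$ with $\boldsymbol y-f(\boldsymbol x)\perp V$. It satisfies $\|\boldsymbol x-\boldsymbol x^0\|_\infty\le C'\|\boldsymbol y-f(\boldsymbol x^0)\|_*$.*

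**Lemma S3.** *For all $f$ and $k\ge0$,*

$$D(W^kf)\le\min\Big\{3D(f),\frac{C\|f\|_\infty}{\sqrt{k+1}}\Big\},\qquad D(f)\le C\big(\|f\|_\infty\|f-Wf\|_\infty\big)^{1/2}.$$

**Lemma S4.** *Fix $B$. There are $\eta_0>0$ and $\gamma<1$ such that, on $\mathcal E$ and for large $n$, the following hold for every input with $\|\varepsilon\|_\infty\le B$, $\min_t\hat\sigma_t^2\ge1/B$ and $D+\rho\le\eta_0$.*

*(a) The output exists, and*

$$\|\boldsymbol\Theta_t^+-\boldsymbol\Theta(u^t)-\varepsilon_t\|_\infty+|\sigma_t^{2,+}-\sigma^2(u^t)-\varepsilon_t^2|+\Lambda^+\le Cq.$$

*(b) If $\Lambda\le1$, then $\rho_t^+\le\gamma\bar\rho_t+CR_t$ and $\varepsilon_t^+=(W\varepsilon)_t+O(R_t)$.*

*(c) If also $\Lambda=O(q)$, then $\|\mu^+-W\hat\mu\|_\infty\le C(\delta+D+\rho)^2$.*

*(d) Suppose also that $D+\rho=O(\delta)$ and that $\hat\sigma_t^2=\sigma^2(u^t)+\varepsilon_t^2+o(1)$ uniformly. Let $\varphi$ satisfy $|\varphi|+|\varphi'|=O(1)$ and $h^2|\varphi''|=O(\delta^2)$, and put $z=\hat\mu-\varphi$. Then*

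$$\mu_t^+-(W\hat\mu)_t=\delta^2F\big(u^t,\varphi(u^t),\varphi'(u^t)\big)+O\big(\delta^2\|z\|_\infty+\delta D(z)\big)+o(\delta^2)\tag{S3}$$

*uniformly on any set of times on which $\bar\rho_t+\rho_t^+=o(\delta)$, provided that the set avoids $\partial$ or that $\alpha=0$.*

We will iterate inequalities such as that in (b). If $\rho_t^{(r+1)}\le\gamma\bar\rho_t^{(r)}+e_r+Ch\mathbb 1(t\in\partial)$ for all $r$ and $t$, then

$$\rho_t^{(r)}\le\gamma^r\rho^{(0)}+\sum_{j<r}\gamma^{r-1-j}e_j+Ch\gamma^{\mathrm{dist}(t,\partial)/b}.\tag{S4}$$

Since $h\le C\delta$, the last term is $O(\delta^2)$ within distance $b$ of the complement of $\mathcal B$.

*Proof of Lemma S1.* The first claim follows from Gaussian tails, Hoeffding's inequality, $1/N\le\delta^2$ and $nMT\le\delta^{-C}$.

Next, simultaneously for all listed $Y$ and all intervals $I$ of at most $2b+3$ times, with probability tending to one,

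$$\Big|\sum_{s\in I}\sum_m(Y_{ms}-\mathbb EY_{ms})\Big|\le L\sqrt{Mb}.$$

For bounded $Y$ this is Hoeffding's inequality, and for $\omega$ and $\omega^2$ it is Bernstein's. For $J\langle\boldsymbol\zeta\rangle/a$, condition on random effects that satisfy the first claim. The summands are then centred and bounded by $\exp(C\sqrt{\log\delta^{-1}})\le\sqrt L$. Each failure probability is at most $2e^{-cL}$, and there are at most $\delta^{-C}$ events.

Summation by parts finishes the proof. Indeed, the supremum and total variation are $O(1/b)$ for $W_{t\cdot}$ and $O(1/b^2)$ for $W_{t+1,\cdot}-W_{t\cdot}$. □

*Proof of Lemma S2.* Write $x_{ij}=\theta_i+\theta_j+Z_{c_ic_j}$ with $\boldsymbol\theta$ centred in each community. The two parts are orthogonal, so $\langle\boldsymbol x^2\rangle\asymp n^{-1}\|\boldsymbol\theta\|_2^2+\|\boldsymbol Z\|_F^2$. Hence

$$c\langle\boldsymbol x^2\rangle\le\langle\boldsymbol k\boldsymbol x^2\rangle\le C\big(n^{-1}\|\boldsymbol\theta\|_1+\|\boldsymbol Z\|_F\big)\|\boldsymbol k\boldsymbol x\|_*\le C\langle\boldsymbol x^2\rangle^{1/2}\|\boldsymbol k\boldsymbol x\|_*.$$

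This bounds $n^{-1}\|\boldsymbol\theta\|_1+\|\boldsymbol Z\|_F$ by $C\|\boldsymbol k\boldsymbol x\|_*$. The identity $\theta_i\sum_jk_{ij}=\sum_jk_{ij}x_{ij}-\sum_jk_{ij}(\theta_j+Z_{c_ic_j})$ then bounds each $\theta_i$, proving (a).

For (b), take $\boldsymbol z\in V$ with $\|\boldsymbol z\|_\infty\le1$ and put $\boldsymbol k=\int_0^1f'(\boldsymbol x^0+v\boldsymbol z)\,dv$. Let $\tilde{\boldsymbol z}\in V$ solve $\boldsymbol k\tilde{\boldsymbol z}-\boldsymbol y+f(\boldsymbol x^0)\perp V$. By (a), $\|\tilde{\boldsymbol z}\|_\infty\le C'\|\boldsymbol y-f(\boldsymbol x^0)\|_*\le1$. Brouwer's theorem gives a fixed point of $\boldsymbol z\mapsto\tilde{\boldsymbol z}$, and $\boldsymbol x^0+\boldsymbol z$ is the required solution. Uniqueness follows from strict monotonicity. □

*Proof of Lemma S3.* Run two Markov chains $X_k\le Y_k$ with transition matrix $W$, starting at most $b$ apart. At each step use the maximal coupling, with independent draws from the residual laws. Since $K$ is log-concave, $W_{ys}/W_{xs}$ is nondecreasing in $s$ for $x<y$, so the order is preserved. The mean displacement from $t$ is the mean of a fixed law conditioned on $[1-t,T-t]$, and is therefore nonincreasing in $t$. Thus $S_k=(Y_k-X_k)/b$ is a nonnegative supermartingale with jumps at most $2$. As $|f_{Y_k}-f_{X_k}|\le(2S_k+1)D(f)$, we obtain $D(W^kf)\le3D(f)$.

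If $0<S_k\le3/2$, both laws put mass at least $c/b$ on every grid point within $b/8$ of the midpoint. The chains then merge with probability at least $c$. If $S_k>3/2$, then with probability at least $c$ each moves towards the other by an amount in $[b/8,b/4]$.

Fix $R\ge1$. While $0<S_k<R$, the nonnegative process $S_k(2R+4-S_k)+\mathbb 1(S_k>0)$ consequently has drift at most $-c$. The expected exit time from $(0,R)$ is thus at most $CR$, and the probability of reaching $R$ is at most $1/R$. Hence $\mathbb P(S_k>0)\le CR/k+1/R$. Taking $R=\sqrt k$ proves the first claim.

Finally, $f=W^kf+\sum_{j<k}W^j(f-Wf)$ gives

$$D(f)\le Ck^{-1/2}\|f\|_\infty+Ck^{1/2}\|f-Wf\|_\infty.$$

Optimize over $k\ge1$, using $\|f-Wf\|_\infty\le2\|f\|_\infty$. □

*Proof of Lemma S4.* Vector remainders are in $\|\cdot\|_\infty$ unless stated otherwise.

*Step 1. The E-step.* Write $\hat\omega_{ms}=\omega_{ms}-\varepsilon_s+x_{ms}$. Equation (2) becomes

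$$\big\langle p(\boldsymbol\lambda+\boldsymbol d_s+x)-p(\boldsymbol\lambda)\big\rangle+\frac{\omega-\varepsilon_s+x}{N\hat\sigma_s^2}=\langle\boldsymbol\zeta\rangle.$$

The left side increases in $x$. At $x=\pm(\|\boldsymbol d_s\|_\infty+L\delta)$, its first term has the sign of $x$ and magnitude at least $caL\delta$. By (S1) and Lemma S1, this dominates the other two terms. Hence $x=O(q)$. Expanding, and dividing by $a$, gives

$$x=\frac{\langle\boldsymbol\zeta\rangle-\langle p'(\boldsymbol\lambda)\boldsymbol d_s\rangle}a+O(q^2)=O(q),\qquad\hat v=Na\{1+O(q)\},\qquad\hat v^{-1}\le L\delta^2.\tag{S5}$$

*Step 2. Proof of (a).* Apply Lemma S2(b) with $f_e(y)=\hat{\mathbb E}_t\bar p_{\hat v}(y+\hat\omega)$, $\boldsymbol y=\hat{\mathbb E}_t\boldsymbol A$ and $\boldsymbol x^0=\boldsymbol\Theta(u^t)+\varepsilon_t$. The derivative bounds hold because $\hat{\mathbb E}_t\hat\omega^2\le C$ and $\hat v\ge1$. For $|s-t|\le b+1$, we have $\boldsymbol x^0+\hat\omega=\boldsymbol\lambda+O(q)$. Also $\bar p_{\hat v}-p=O(\hat v^{-1})$ and $\|\hat{\mathbb E}_t\boldsymbol\zeta\|_*\le C\chi$. Thus $\boldsymbol\Theta_t^+=\boldsymbol x^0+O(q)$.

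Apply the lemma again at time $t+1$, with $\boldsymbol x^0=\boldsymbol\Theta_t^+$. Modulo $V^\perp$, the residual is

$$(\hat{\mathbb E}_{t+1}-\hat{\mathbb E}_t)\big[\boldsymbol\zeta+p(\boldsymbol\lambda)-\bar p_{\hat v}(\boldsymbol\Theta_t^++\hat\omega)\big].$$

Its seminorm is $O((\chi+q)/b)$, so $\Lambda^+=O(q)$. The variance claim follows from $\hat\omega=\omega-\varepsilon_t+O(q)$ and Lemma S1.

*Step 3. Proof of (b).* Linearizing (3) gives, in $\|\cdot\|_*$,

$$\hat{\mathbb E}_t\big[p'(\boldsymbol\lambda)\{\boldsymbol\Theta_t^+-\boldsymbol\Theta(u^s)-\varepsilon_s+x\}\big]=O(q^2+\chi).$$

Define $\Gamma_t\boldsymbol y=\mathbb E[p'(\boldsymbol\lambda_{mt})\langle p'(\boldsymbol\lambda_{mt})\boldsymbol y\rangle/a_{mt}]$ for deterministic $\boldsymbol y$. On a window, $\varepsilon_s$ and the entries of $\boldsymbol d_s$ have total variation $O(\Lambda+h)$. We may therefore insert (S5) and replace the random coefficients by their expectations, by Lemma S1. Evaluating these expectations at $u^t$ costs $O(hq)$. Since $W\boldsymbol\Theta-\boldsymbol\Theta=O(R_t)$ at $t$,

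$$\big\|\boldsymbol p_1(u^t)\{\boldsymbol d_t^++\varepsilon_t^+-(W\varepsilon)_t\}-\Gamma_t\tilde{\boldsymbol d}\big\|_*\le CR_t.\tag{S6}$$

Here $\tilde{\boldsymbol d}$ is $(W\boldsymbol d)_t$ recentred so that $\langle\boldsymbol p_1(u^t)\tilde{\boldsymbol d}\rangle=0$. Recentring changes it by $O(h\rho)$, and $|\tilde{\boldsymbol d}|_t\le\bar\rho_t+Cq^2$.

The operator $\boldsymbol p_1^{-1}\Gamma_t$ is self-adjoint and positive semidefinite for $|\cdot|_t$, and it fixes constants. By (S1), $p'(\lambda_e)\ge c_0a\,p_{1,e}/w_n$ for some $c_0\in(0,1)$. Since $\mathbb Ea=w_n$,

$$|\boldsymbol y|_t^2-\langle\boldsymbol y\,\Gamma_t\boldsymbol y\rangle=\mathbb E\min_{v\in\mathbb R}\langle p'(\boldsymbol\lambda)(\boldsymbol y-v)^2\rangle\ge c_0\min_{v\in\mathbb R}|\boldsymbol y-v|_t^2.$$

Let $\boldsymbol y^0$ be the $|\cdot|_t$-projection of $\boldsymbol p_1^{-1}\Gamma_t\tilde{\boldsymbol d}$ onto $V$. Then $\langle\boldsymbol p_1\boldsymbol y^0\rangle=0$ and $|\boldsymbol y^0|_t\le(1-c_0)|\tilde{\boldsymbol d}|_t$. Lemma S2(a) also gives $\|\boldsymbol y^0\|_\infty\le C\|\Gamma_t\tilde{\boldsymbol d}\|_\infty\le C_1|\tilde{\boldsymbol d}|_t$.

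By (S6) and Lemma S2(a), $\boldsymbol d_t^++\varepsilon_t^+-(W\varepsilon)_t=\boldsymbol y^0+O(R_t)$. Taking the $\boldsymbol p_1$-weighted mean separates the two parts. Part (b) follows with $c_1=c_0/(2C_1)$ and $\gamma=1-c_0/2$.

*Step 4. Proof of (c).* Constants belong to $V$. Average (3) over node pairs and substitute (2). The observed edges cancel, leaving the exact identity

$$\hat{\mathbb E}_t\big\langle\bar p_{\hat v}(\boldsymbol\Theta_t^++\hat\omega)-p(\hat{\boldsymbol\Theta}_s+\hat\omega)\big\rangle=\frac1N\hat{\mathbb E}_t\frac{\hat\omega}{\hat\sigma_s^2}.\tag{S7}$$

Since $\bar p_v=p+p''/(2v)+O(v^{-2})$, equation (S5) and Lemma S1 give

$$\hat{\mathbb E}_t\big\langle(\bar p_{\hat v}-p)(\boldsymbol\Theta_t^++\hat\omega)\big\rangle=\frac{\kappa_n(u^t)}{2N}+O(q^3).$$

Put $q_0=\delta+D+\rho$ and

$$\boldsymbol\Delta_s=\boldsymbol\Theta_t^+-\hat{\boldsymbol\Theta}_s=\boldsymbol\Psi(u^t)-\boldsymbol\Psi(u^s)+\mu_t^+-\hat\mu_s+\boldsymbol d_t^+-\boldsymbol d_s.$$

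We have $R_t=O(q_0)$. By (b), $\boldsymbol\Delta_s$, $\mu_t^+-\hat\mu_s$ and $\rho_t^+$ are therefore $O(q_0)$ on the window. The entries of $\boldsymbol\Delta_s$ have total variation $O(q)$ there. The remaining part of the left side of (S7) is

$$\hat{\mathbb E}_t\big\langle p'(\boldsymbol\lambda)\boldsymbol\Delta_s+p''(\boldsymbol\lambda)(\boldsymbol d_s+x)\boldsymbol\Delta_s+\tfrac12p''(\boldsymbol\lambda)\boldsymbol\Delta_s^2\big\rangle+O(q^3).$$

By (S5) and Lemma S1, the middle term is $O(q_0\bar\rho_t+\chi q+q^3)$. In the other two terms, replacing the coefficients by their expectations costs $O(\chi q)$. Moreover, $\langle\boldsymbol p_1(u^s)\boldsymbol d_s\rangle=0$ and $\langle\boldsymbol p_1(u^s)\boldsymbol d_t^+\rangle=O(h\rho_t^+)$. Expanding $\boldsymbol\Psi$ about $u^s$ and using $\langle\boldsymbol p_1\boldsymbol\Psi'\rangle=0$, we obtain

$$\begin{aligned}&\sum_sW_{ts}\Big\{w_n(u^s)(\mu_t^+-\hat\mu_s)+\tfrac12(u^s-u^t)^2\langle\boldsymbol p_1\boldsymbol\Psi''\rangle(u^t)+\tfrac12\langle\boldsymbol p_2(u^t)\boldsymbol\Delta_s^2\rangle\Big\}\\&\qquad=\frac1N\Big\{\hat{\mathbb E}_t\frac{\hat\omega}{\hat\sigma_s^2}-\frac{\kappa_n(u^t)}2\Big\}+O\big(q_0(\bar\rho_t+\rho_t^+)+\chi q+q^3\big).\end{aligned}\tag{S8}$$

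Write $w_n(u^s)=w_n(u^t)+O(h)$. Every term other than $w_n(u^t)(\mu^+-W\hat\mu)_t$ is $O(q_0^2)$. Since $w_n\ge c$, this proves (c).

*Step 5. Proof of (d).* Now $q_0=O(\delta)$, $D(z)=O(\delta)$, and the remainder in (S8) is $o(\delta^2)$. Also

$$\hat{\mathbb E}_t\frac{\hat\omega}{\hat\sigma_s^2}=-\frac{\varepsilon_t}{\sigma^2(u^t)+\varepsilon_t^2}+o(1),\qquad\varepsilon_t=\varphi(u^t)-\ell(u^t)+z_t+o(1).$$

For $t\notin\partial$, part (c) gives

$$\mu_t^+-\hat\mu_s=-\varphi'(u^t)(u^s-u^t)+O(D(z)+\delta^2),$$

$$\boldsymbol\Delta_s=-(\boldsymbol\Psi'+\varphi')(u^t)\,(u^s-u^t)+O(D(z))+o(\delta).$$

The left side of (S8) is therefore

$$w_n(u^t)\Big\{(\mu^+-W\hat\mu)_t-\frac{h^2}{10}H_n(u^t,\varphi'(u^t))\Big\}+O(\delta D(z))+o(\delta^2).$$

If $\alpha=0$, the same expression holds for $t\in\partial$, since then $h=o(\delta)$ and both increments are $O(D(z))+o(\delta)$. Assumption 1(iii)–(iv) yields (S3). □

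### S1.3 Proof of Theorem 1: Limit of the iterates

Work on $\mathcal E$. Put $\varphi_r=\mu(\cdot,r\delta^2)$ if $\alpha>0$, and $\varphi_r=\mu(\varpi(\cdot),r\delta^2)$ if $\alpha=0$. Define

$$z_r=\hat\mu^{(r)}-\varphi_r,\qquad y_r=\|z_r\|_\infty+D(z_r)/\delta.$$

The functions $\ell_n$ are bounded in $C^2$ and converge uniformly, so they converge in $C^1$. Together with $h=o(\delta)$ when $\alpha=0$, this gives $y_0=o(1)$. Suppose that $y_j\le1$ for all $j\le r$, where $r+1\le\tau_1\delta^{-2}$. We show that $y_{r+1}=o(1)$, uniformly in $r$.

*Step 1. The error recursion.* For $j\le r$, the level errors are bounded and $D^{(j)}=O(\delta)$. Initially $\rho^{(0)}=0$ and $\Lambda^{(0)}=O(h)$. Induction with Lemma S4(a)–(b) and (S4) gives $q^{(j)}\le3L\delta$ and $\Lambda^{(j)}=O(L\delta)$. It also gives, up to index $r+1$, that $\rho^{(j)}=O(h)+o(\delta)$ and that $\bar\rho_t^{(j)}=o(\delta)$ for $t\notin\mathcal B$. For $j\ge1$, part (a) gives

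$$\sigma_t^{2,(j)}=\sigma^2(u^t)+(\varepsilon_t^{(j)})^2+O(L\delta).\tag{S9}$$

By (4) and (S2),

$$\varphi_{j+1}-W\varphi_j=\delta^2F(u,\varphi_j,\varphi_j')+o(\delta^2)$$

off $\partial$, and everywhere if $\alpha=0$. The left side is always $O(\delta^2)$. Subtracting this from Lemma S4(c)–(d) gives

$$z_{j+1}=Wz_j+E_j+E_j',\qquad\|E_j\|_\infty\le C\delta^2y_j+o(\delta^2),\qquad|E_j'|\le C\delta^2\mathbb 1_{\mathcal B},$$

with $E_j'=0$ if $\alpha=0$. At $j=0$ we have only $\|E_0\|_\infty=O(\delta^2)$, from (c). This contributes $O(\delta)$ to each later $y_j$.

*Step 2. The boundary contribution.* Let $\alpha>0$, so that $h\asymp\delta$, and put $g_j=\sum_{i<j}W^{j-1-i}E_i'$. The weights $\pi_t\asymp b$ are invariant for $W$, so the grid average of $W^k\mathbb 1_{\mathcal B}$ is $O(\sqrt h)$. Compare each value with the average over a surrounding time interval of length $h^{1/4}$. Lemma S3 gives

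$$\|W^k\mathbb 1_{\mathcal B}\|_\infty\le Ch^{1/4}+Ch^{-3/4}(k+1)^{-1/2}.$$

Summing over $k\le\tau_1\delta^{-2}$ yields $\|g_j\|_\infty=O(h^{1/4})$. Splitting off the last $k$ steps, Lemma S3 also gives $D(g_j)\le Ch^{1/4}k^{-1/2}+C\delta^2k^{1/2}$ for every $k\ge1$. With $k\asymp h^{1/4}\delta^{-2}$, this is $o(\delta)$.

*Step 3. Closing the induction.* Iterating the recursion and applying Lemma S3, for $j\le r+1$,

$$y_j\le o(1)+C\sum_{i<j}\big\{\delta^2+\delta(j-i)^{-1/2}\big\}y_i.$$

For $\vartheta>0$,

$$\sum_{k\ge1}(\delta^2+\delta k^{-1/2})e^{-\vartheta k\delta^2}\le\vartheta^{-1}+2\vartheta^{-1/2}.$$

Choose $\vartheta$ so that this is at most $1/(2C)$. Then $\max_{j\le r+1}e^{-\vartheta j\delta^2}y_j=o(1)$, and hence $y_{r+1}=o(1)$. The theorem follows from this, $\rho^{(r)}=O(\delta)$ and (S9). □

### S1.4 Proof of Theorem 2: Fixed points

Put $\mu_*=\ell+\varepsilon_*$. If the claim fails, then along a subsequence there are data sets in $\mathcal E$ and fixed points with $\min_t\hat\sigma_t^2\ge1/B$, $\|\hat\mu-\mu_*\|_\infty\to0$ and $\rho\to0$. In particular $D\to0$. We show that $\mu_*$ must be stationary.

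*Step 1. Regularity of the fixed points.* At a fixed point, Lemma S4(a) gives $\Lambda=O(q)$. Part (b) then gives $\rho\le C(\delta+D^2)$, and part (c) gives $\|\hat\mu-W\hat\mu\|_\infty\le C(\delta+D)^2$.

For $\beta>0$, take a smooth $\varphi$ within $\beta$ of $\mu_*$, with $\varphi'(0)=\varphi'(1)=0$. Apply Lemma S3 to $\hat\mu-\varphi$ and use (S2). This gives

$$D\le C\sqrt\beta\,(\delta+D)+C_\beta\delta,$$

where $C$ does not depend on $\beta$. Taking $\beta$ small, we conclude that

$$D+\rho=O(\delta),\qquad\|\hat\mu-W\hat\mu\|_\infty=O(\delta^2).\tag{S10}$$

By (S4) with $r\to\infty$, we also have $\bar\rho_t=o(\delta)$ off $\mathcal B$.

*Step 2. The boundary condition.* Let $\alpha>0$, and let $g$ be smooth with $g'(0)=g'(1)=0$. Symmetry of $\pi_tW_{ts}$ gives

$$\sum_t\pi_tg(u^t)(W\hat\mu-\hat\mu)_t=\sum_t\pi_t\hat\mu_t(Wg-g)_t.$$

Divide by $bTh^2$ and use (S2) and (S10). In the limit, $|\int\mu_*g''|\le C\int|g|$, with $C$ independent of $g$. Integration by parts gives

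$$|\mu_*'(1)g(1)-\mu_*'(0)g(0)|\le C\int|g|.$$

Concentrating $g$ near either endpoint shows that $\mu_*'(0)=\mu_*'(1)=0$.

*Step 3. The equation.* Take $\varphi=\mu_*$ if $\alpha>0$, and $\varphi=\mu_*\circ\varpi$ if $\alpha=0$. Then $z=\hat\mu-\varphi$ satisfies $\|z\|_\infty=o(1)$ and $\|z-Wz\|_\infty=O(\delta^2)$. Lemma S3 gives $D(z)=o(\delta)$. The variance condition of Lemma S4(d) holds by part (a). Hence, off $\mathcal B$,

$$\hat\mu-W\hat\mu=\delta^2F(u,\mu_*,\mu_*')+o(\delta^2).$$

Use the symmetry identity again, now with $g$ compactly supported in $(0,1)$, and divide by $bT\delta^2$. The limit is $\int\{\alpha\mu_*g''+F(u,\mu_*,\mu_*')g\}=0$. Thus $\mu_*$ is stationary, a contradiction. Condition (5) is stationarity of $\ell$. □

### S1.5 Proof of Theorem 3: Consistency after centring

Work on $\mathcal E$, and enlarge $B$ so that $1/B\le\min\sigma^2/2$. For $|s-t|\le b+1$, equation (S5) gives $\hat\omega=\omega-\varepsilon_t+O(q)$. By Lemma S1,

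$$\bar\omega_t=-\varepsilon_t+O(q),\qquad|\bar\omega_{t+1}-\bar\omega_t|\le Cq/b.$$

By Lemma S4(a), one centred step therefore makes all parameter errors, as well as $\Lambda$, of order $q$. After the first step they are at most $C\eta$ for large $n$.

In later steps Lemma S4(b) applies, and (S5) gives $\bar\omega_t=-(W\varepsilon)_t+O(\bar\rho_t+R_t)$. The new level error is consequently

$$\varepsilon_t^++\bar\omega_t=O(\bar\rho_t+R_t),$$

while centring leaves $\boldsymbol d_t^+$ unchanged. Put $U_t=\rho_t+c_2|\varepsilon_t|$. For a small constant $c_2>0$, there is $\gamma'<1$ such that

$$U_t^{(r+1)}\le\gamma'\max_{|s-t|\le b}U_s^{(r)}+C\big\{\|U^{(r)}\|_\infty^2+L^2\delta^2+\chi+h\mathbb 1(t\in\partial)\big\}.$$

For small $\eta$, induction keeps the iterates within the hypotheses of Lemma S4(a)–(b). It gives $\|U^{(r)}\|_\infty\le C\eta\gamma''^{\,r}+C(h+L^2\delta^2+\chi)$ for some $\gamma''<1$. Substitute this in the quadratic term and iterate as in (S4). For some $\gamma_1<1$, within distance $b$ of the complement of $\mathcal B$,

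$$U_t^{(r)}\le C\gamma_1^r+C(L^2\delta^2+\chi).$$

These two bounds prove the claims for $\boldsymbol\Theta$.

Finally, (S5) gives $\hat\omega=\omega+\langle\boldsymbol\zeta\rangle/a+O(U_s+q^2)$, with $|\langle\boldsymbol\zeta\rangle/a|\le L\delta$. By Lemma S1, the new variance is $\sigma^2(u^t)+O(\max_{|s-t|\le b}U_s+R_t)$, which satisfies the same bounds. □

## S2. Proofs for Section 4

*Proof of Corollary 1.* Equation (4) reads

$$w\,\partial_\tau\varepsilon=-\frac{\kappa\varepsilon^2+2\varepsilon+\kappa\sigma^2}{2(\sigma^2+\varepsilon^2)}.$$

If $\kappa\sigma\le1$, the solution decreases from zero to the larger root of the numerator. This is the stated limit, and $\sigma^2+\varepsilon^2=-2\varepsilon/\kappa$ there. If $\kappa\sigma>1$, the right side is at most $-(\kappa-1/\sigma)/2<0$.

The last claim follows from $p''(x)/p'(x)=-\tanh(x/2)$ and the symmetry of $\omega$. □

*Proof of Corollary 2.* Here $\ell=f-f(0)$ and $\boldsymbol\Psi$ is constant, so $H(u,0)=0$. Constants are therefore stationary. Conversely, the derivative $g$ of a stationary solution satisfies $g'=-H(u,g)$ and $g(0)=0$. Uniqueness for this ordinary differential equation gives $g=0$. □

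*Proof of Corollary 3.* Since $x/(\sigma^2+x^2)\ge-1/(2\sigma)$, the hypothesis gives $F(u,x,0)\le-c_*$ for all $u,x$. For $\alpha=0$ the conclusion is immediate. For $\alpha>0$, at a spatial maximum of $\mu$ we have $\partial_u\mu=0$ and $\partial_u^2\mu\le0$, also at an endpoint. Thus $\partial_\tau\mu\le-c_*$ there. For $c'<c_*$, the maximum of $\mu+c'\tau$ over $[0,1]\times[0,\tau_1]$ is therefore attained at $\tau=0$. This proves the bound and excludes stationary solutions.

In case (a), $H(u,0)=0$. In case (b), $\boldsymbol p_1'=\boldsymbol p_2(\boldsymbol\Psi'+\ell_n')$. Differentiating $\langle\boldsymbol p_1\boldsymbol\Psi'\rangle=0$ gives

$$H_n(u,0)=\ell_n'\,\frac{\langle\boldsymbol p_2\boldsymbol\Psi'\rangle}{w_n}=\ell_n'\ \mathrm{Cov}\Big(\frac{p_{2,e}}{p_{1,e}},\,\Theta_{*,e}\Big),$$

where $e$ is drawn with probability proportional to $p_{1,e}$. We have $\ell_n'\ge\beta-\|\boldsymbol\Theta_*\|_\infty\ge c$.

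The ratio $p_{2,e}/p_{1,e}$ is the logarithmic derivative, at $\Theta_e(u)$, of the convolution of $p'$ with a normal density. This convolution is a log-concave, real-analytic density, so its logarithmic derivative is strictly decreasing. Since $\Theta_e(u)$ is strictly increasing in $\Theta_{*,e}$, the limiting covariance is negative for every $u$. Continuity on $[0,1]$ completes the proof. □
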